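# A Note on Fast Percolating Sets on Hypercubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a percolating subset of the hypercube $Q_d$ can be if it has to percolate quickly. For each fixed threshold $r\ge2$, saving $o(\sqrt d)$ out of $d$ steps is asymptotically free, whereas saving $\varepsilon d$ steps, for any fixed $0<\varepsilon\le 1/2$, asymptotically doubles the minimum size. For $r=2$ the jump occurs at time $d-\Theta(\sqrt d)$.

## 1 Introduction

Bootstrap percolation goes back to work of Chalupa, Leath and Reich [6] on magnetic systems. Some vertices of a graph $G$ are infected at the start, and in each step every vertex with at least $r$ infected neighbors joins them. An initial set that eventually infects all of $G$ is called *percolating*, and $m(G,r)$ is the least size of such a set.

For the hypercube $Q_d$, whose vertices we identify with subsets of $[d]$, the basic construction is essentially that of Balogh, Bollobás and Morris [4]. We recall it, as we will use it repeatedly. Take all sets of size at most $r-2$, together with a family of $r$-sets covering every $(r-1)$-set. By Rödl's theorem [15], $\frac{1+o(1)}r\binom d{r-1}$ sets suffice for this family. The infection climbs level by level and reaches each $v$ by time $|v|$. Translating by a vertex $p$ gives the *standard set centered at $p$*, which infects each $v$ by time $\operatorname{dist}(p,v)$. Balogh and Bollobás conjectured that its size is asymptotically optimal, and this is now known.

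**Theorem 1.1 (Morrison–Noel [11]).** *For fixed $r$, we have $m(Q_d,r)=(1+o(1))\,d^{r-1}/r!$.*

Bérczi and Wagner [5] improved the second order term of the upper bound, and Noel [12] determined $m(Q_d,4)$ for infinitely many $d$. Bérczi and Wagner also found, by machine learning, percolating sets of size $122$ for $d=13$, $r=4$. These take between $50$ and $100$ steps to percolate, and the authors left open whether faster sets can be found.

The maximum percolation time on $Q_d$ was studied by Przykucki [13] and Hartarsky [10]. Size and time have been considered together for majority rules [8] and for grids [14]. For fixed $r$ and running times between $d/2$ and $d$, however, we know of no earlier lower bound asymptotically better than Theorem 1.1. In this note we determine the asymptotic minimum size throughout this range, apart from a window of length $o(d)$.

## 2 The main results

Fix $r\geq 2$ and put $n=r-1$. Asymptotic notation refers to $d\to\infty$, with constants depending on $r$. Given a set $A=A_0\subseteq Q_d$ of *seeds*, let
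$$A_j=A_{j-1}\cup\{v:|N(v)\cap A_{j-1}|\ge r\},\qquad [A]=\bigcup_jA_j .$$
Let $t(v)$ be the least $j$ with $v\in A_j$. We write $m(Q_d,r,T)$ for the least size of a set $A$ with $A_T=Q_d$.

### 2.1 A theorem on size and speed

**Theorem 2.1.** *Let $r\ge2$ be fixed, and let $k=k(d)$ be an integer with $0\le k\le d/2$.*

*(a) If $k=o(\sqrt d)$, then*
$$m(Q_d,r,d-k)=(1+o(1))\frac{d^{r-1}}{r!}.$$

*(b) If $k\ge d^{\,1-1/(2r-1)}(\log d)^6$, then*
$$m(Q_d,r,d-k)=(2+o(1))\frac{d^{r-1}}{r!}.$$

*(c) If $k\ge\sqrt d$, then $m(Q_d,2,d-k)\ge d-O(d^2/k^2)$. Hence for $r=2$ the conclusion of (b) holds whenever $k/\sqrt d\to\infty$.*

Two standard sets with antipodal centers percolate in $\lfloor d/2\rfloor$ steps, which gives the upper bound in (b). The lower bound says that percolating in $0.99d$ steps is asymptotically no cheaper. In particular, every set of size $(1+o(1))m(Q_d,r)$ needs $(1-o(1))d$ steps.

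For $r\ge3$ we do not locate the jump between the ranges (a) and (b). We conjecture that it occurs at $k=\Theta(\sqrt d)$ for every $r\geq2$.

### 2.2 New constructions

We prove (a), where only the upper bound is needed. We break a standard set into many parts with distant centers. At any location at most one part arrives late, and a few extra seeds compensate for it.

*Proof of Theorem 2.1(a).* We may assume $k\ge\log^2d$. Let $\kappa=12(k+n)$, and let $N$ be the least prime with $N\ge\sqrt d$, so that $N\sim\sqrt d$. Write vertices as pairs $(y,x)$ with $y\in Q_\kappa$ and $x\subseteq\Omega$, where $\Omega\subseteq\mathbb F_N^2$ has size $d-\kappa$.

A *row* is a nonempty set $\Omega\cap(\{\alpha\}\times\mathbb F_N)$. A *transversal* is an $n$-set meeting $n$ different rows. For each of the $N^n$ polynomials $g$ over $\mathbb F_N$ of degree less than $n$, let $\Gamma_g$ be the part of its graph lying in $\Omega$. Every transversal lies in exactly one $\Gamma_g$.

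Choose points $p_g\in Q_\kappa$ at pairwise distance at least $\kappa/3$. This can be done greedily, since a ball of radius $\kappa/3$ occupies a $2^{-\Omega(\kappa)}$ fraction of $Q_\kappa$. Our seeds are:

1. for each $g$, a standard set of the subcube $Q_\kappa\times2^{\Gamma_g}$, centered at $(p_g,\emptyset)$;
2. for $y_0\in\{\emptyset,[\kappa]\}$, all $(y,x)$ such that $\operatorname{dist}(y,y_0)+|x|\le n$ and $x$ is not a transversal;
3. for each union $x$ of $n$ rows, two standard sets of $Q_\kappa\times\{x\}$ with antipodal centers.

Their number is at most
$$(1+o(1))N^n\frac{(N+\kappa)^n}{r!}+O(d^{n-1}N)+O(N^n\kappa^n)=(1+o(1))\frac{d^n}{r!}.$$

Fix $y$. If $|x|\le n$ and $x$ is not a transversal, then by induction the second family infects $(y,x)$ by time $\min_{y_0}\operatorname{dist}(y,y_0)+|x|\le\kappa/2+n$. If $x\subseteq\Gamma_g$ is a transversal, then $t(y,x)\le\operatorname{dist}(y,p_g)+n$. Climbing level by level gives
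$$t(y,x)\le\kappa+n+|x|\quad\text{for all }x. \tag{1}$$

At most one $g$ has $\operatorname{dist}(y,p_g)>5\kappa/6$. Let $\Gamma=\Gamma_g$ for this $g$, or for an arbitrary $g$ if there is none. Put $t_0=5\kappa/6+n$. The same argument gives $t(y,x)\le t_0+|x|$ whenever $|x\cap\Gamma|<n$.

Define $\chi(x)$ as a sum over rows. A row $\rho$ contributes $|x\cap\rho|$ if it misses $x\cap\Gamma$, and $2|\rho|-|x\cap\rho|$ otherwise. Then $|x|\le\chi(x)\le2|\Omega|-|x|$.

We show by induction on $\chi$ that $t(y,x)\le t_0+\chi(x)$. We may assume $|x\cap\Gamma|\ge n$. Deleting any element of $x\cap\Gamma$ decreases $\chi$, so we are done if $|x\cap\Gamma|\ge r$. Otherwise $x\cap\Gamma$ meets exactly $n$ rows. If $x$ is their union, the third family infects $(y,x)$ by time $\kappa/2$. If not, we can add a missing point of one of these rows, or delete a point of another row. This gives an $r$-th neighbor with smaller $\chi$.

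Hence $t(y,x)\le t_0+2|\Omega|-|x|$. Averaging this with (1) yields $t(y,x)\le d-\kappa/12+n=d-k$. ∎

## 3 Linear algebra along the infection process

The idea of the lower bound is that every $n$-set of directions must be created somewhere, and each seed pays for $r$ creations. A set created only once cannot reach the opposite side of the cube in time. This section develops the tools to make that precise.

Fix a percolating set $A$. For each $w\notin A$ choose $r$ neighbors infected strictly earlier, its *parents*. An *arc* goes from a parent (the tail) to its child (the head). Its *direction* is the coordinate in which they differ. The *label* $S(e)$ of an arc $e$ is the set of directions of the other $n$ arcs with the same head.

Order the vertices by infection time and the arcs by their heads, breaking ties arbitrarily. A set $D\subseteq Q_d$ is *ancestral* if it contains the parents of its elements. The *arcs of $D$* are those with head in $D$.

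We work over $\mathbb K=\mathbb Q(a_1,\dots,a_d)$, where the $a_i$ are indeterminates, and put $a(S)=\sum_{i\in S}a_i$. Following the polynomial method of Hambardzumyan, Hatami and Qian [9], define a *section* $F$ to be an assignment of polynomials $F_v\in\mathbb K[x]$ of degree at most $n$ to the vertices, such that $F_v(j)=F_w(j)$ for every arc $e=vw$ of direction $j$. Call this common value $F(e)$. By interpolation, every assignment on $A$ extends to a unique section.

Let $z_S=\prod_{i\in S}(x-i)$. For a vector $f=(f_S)_{|S|\le n}$, put
$$F^f_v=\sum_{S\subseteq v}f_Sz_S .$$
This satisfies the condition above along every edge of $Q_d$. Its $r$ coefficients are polynomials of degree at most $n$ in the coordinates of $v$. Such polynomials are determined by their values on any ball of radius $n$, so
$$F^f\text{ vanishes on a ball of radius }n\ \Longrightarrow\ f=0. \tag{2}$$

### 3.1 Ranks

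For $X\subseteq Q_d$, let $\operatorname{rk}X$ be the dimension of the space of polynomial functions of degree at most $n$ on $X$. This is monotone, subadditive and translation invariant. Let $X^j=\{v\in X:j\notin v,\ v\cup\{j\}\in X\}$.

**Lemma 3.1.** *(i) If $X\subseteq[B]$, then $\operatorname{rk}X\le r\operatorname{rk}B$.*

*(ii) For every $X$, we have $\sum_j\operatorname{rk}X^j\le2r(\operatorname{rk}X)^{1+1/n}$.*

*Proof.* (i) Every polynomial function of degree at most $n$ has the form $v\mapsto F_v^f(0)$. At most $r\operatorname{rk}B$ linear conditions on $f$ make $F^f$ vanish on $B$, and hence on $[B]$.

(ii) We use standard monomials. Order sets by size, and then by $\sum_{i\in S}2^i$. Call $S$ *standard for $X$* if $\prod_{i\in S}v_i$ is not a combination of earlier monomials on $X$. Then $\operatorname{rk}X$ counts the standard sets of size at most $n$. Multiplying a relation by a variable shows that the standard sets are closed under taking subsets. By the Kruskal–Katona theorem, at most $(\operatorname{rk}X)^{1+1/n}$ of them have size $r$.

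If $S$ is standard for $X^j$, then $j\notin S$ and $S\cup\{j\}$ is standard for $X$. Indeed, taking differences in direction $j$ turns a relation for $S\cup\{j\}$ on $X$ into one for $S$ on $X^j$. Each standard set of size at most $r$ arises in at most $r$ ways, and the bound follows. ∎

### 3.2 Labels

The next lemma says that if a certain diagonal operator is triangular up to an error of small rank, then nearly all its eigenvalues appear on the new diagonal. The differentiation step is modeled on Flanders' argument for spaces of matrices of bounded rank [7].

**Lemma 3.2.** *Let $\mathbb F$ be a field of characteristic zero and $\Phi$ a family of $n$-subsets of $[d]$. Let $\lambda_1,\dots,\lambda_N$ span $\mathbb F^\Phi$, and let $S_1,\dots,S_N$ be subsets of $[d]$ not in $\Phi$. Over $\mathbb F(a_1,\dots,a_d)$, let $V_p=\operatorname{span}(\lambda_1,\dots,\lambda_p)$, and let $\Theta$ multiply coordinate $S$ by $a(S)$. Suppose that a subspace $U$ of dimension $\delta$ satisfies*
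$$(\Theta-a(S_p))\lambda_p\in V_{p-1}+U\quad\text{for all }p. \tag{3}$$
*Then $|\Phi|\le18^n\delta$.*

*Proof.* Call $p$ *bad* if $(\Theta-a(S_p))\lambda_p\notin V_{p-1}+\Theta V_{p-1}$, and *good* otherwise. The least possible dimension of $U$ in (3) is the number of bad indices. Indeed, $U\cap(V_p+\Theta V_p)$ grows at each bad index. Conversely, by induction on $p$, the vectors $(\Theta-a(S_p))\lambda_p$ with $p$ bad span a suitable $U$.

A random partition of $[d]$ shows that $\Phi$ has an $n$-partite subfamily of size at least $(n!/n^n)|\Phi|\ge3^{-n}|\Phi|$. Projecting to it preserves (3). So it suffices to prove that $\dim V_N\le6^n\delta$ for $n$-partite $\Phi$. We do so by induction on $n$, without the spanning assumption. We may assume that the $\lambda_p$ are independent. If $n=0$ and $N>0$, then $N=1$, $\Theta=0$ and $S_1\ne\emptyset$, so $\delta\ge1$.

Let $n\ge1$, and let $J$ be one part. The operator $\Theta_i=\partial\Theta/\partial a_i$ projects onto the coordinates $S\ni i$, so $\sum_{i\in J}\Theta_i=1$. For good $p$ there is $\mu_p\in\lambda_p+V_{p-1}$ with $(\Theta-a(S_p))\mu_p\in V_{p-1}$. Since the $\lambda$'s are constant, differentiating gives
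$$(\Theta_i-\mathbf 1_{i\in S_p})\mu_p\in V_{p-1}+\Theta V_{p-1}\subseteq V_{p-1}+U. \tag{4}$$

Let $U_1=U+\operatorname{span}(\lambda_p:p\text{ bad})$ and $P=\{p:\lambda_p\notin V_{p-1}+U_1\}$. Then $\dim U_1\le2\delta$, $|P|\ge N-2\delta$, and all $p\in P$ are good. For $p\in P$, summing (4) over $i\in J$ shows that $S_p\cap J$ is a single element $i(p)$. By (4),
$$\nu_p:=\Theta_{i(p)}\mu_p\in\lambda_p+V_{p-1}+U.$$
Thus the $\nu_p$ are independent. If $V'_p$ is the span of those with index at most $p$, then $V'_p+U_1=V_p+U_1$.

Now take $\mathbb F(a_1,\dots,a_d)$ as the ground field, with new indeterminates $a'_i$. Let $\Theta',U'$ be the copies of $\Theta,U$ in these indeterminates. The copy of (3) gives
$$(\Theta'-a'(S_p))\nu_p\in V'_{p-1}+(U_1+U'+\Theta'U).$$
So the sequence $(\nu_p)$ has at most $4\delta$ bad indices. Split it into subsequences according to $i=i(p)$. Applying $\Theta_i$ shows that a good index remains good in its subsequence.

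The $i$-th subsequence is supported on sets containing $i$. Deleting $i$ from these sets and from the $S_p$ leaves $\Theta'-a'(S_p)$ unchanged, and produces an $(n-1)$-partite instance. Summing the inductive bounds gives $N-2\delta\le6^{n-1}\cdot4\delta$, so $N\le6^n\delta$. ∎

Given a family $\Phi$ of $n$-sets and an arc $e$, let $\lambda_e$ be the functional $f\mapsto F^f(e)$ on $\mathbb K^\Phi$. It has rational coefficients.

**Proposition 3.3.** *Every ancestral set $D$ has a set of at most $3r|A|$ special vertices for which the following holds.*

*Partition $Q_d$ into subcubes, and let $\mathcal E$ be the set of arcs of $D$ joining different parts. Let $\Phi$ be a family of $n$-sets such that the $\lambda_e$, $e\in\mathcal E$, span the dual of $\mathbb K^\Phi$. Call $e\in\mathcal E$ essential if $\lambda_e$ is not in the span of the $\lambda_{e'}$ for earlier $e'\in\mathcal E$. Suppose that $b_1$ arcs of $\mathcal E$ have a special head, and $b_2$ essential arcs have their label in $\Phi$. Then*
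$$|\Phi|\le18^n(3b_1+b_2).$$

*Proof.* Consider pairs $(F,H)$, where $F\in\mathbb K[x]$ has degree at most $n$, and $H\in\mathbb K[x,y]$ has degree at most $n-1$ in $x$ and at most $1$ in $y$. They form a space of dimension at most $3r$. Put
$$\Lambda_j(F,H)=\bigl(F(j),\ H(j,y)-a_j(y-j)F'(j)\bigr),\qquad \zeta_S=\Bigl(z_S,\ \sum_{i\in S}a_i(y-i)z_{S\setminus\{i\}}\Bigr).$$
Each $\Lambda_j$ has rank at most $3$.

For an $n$-set $S$, the common kernel of the $\Lambda_j$, $j\in S$, is spanned by $\zeta_S$. Indeed, $\zeta_S$ lies in it by direct calculation. After subtracting a multiple of $\zeta_S$, any element of this kernel has $F=0$, and then $H=0$ by interpolation. Moreover, for every $j$,
$$\Lambda_j\zeta_S\big|_{y=j}=z_S(j)\,(1,a(S)). \tag{5}$$
In particular, any $r$ of the maps $\Lambda_j$ have trivial common kernel.

A *lifted section* assigns such pairs to vertices so that $\Lambda_j$ agrees at the two ends of every arc of direction $j$. Add the vertices of $D$ in order, and consider the space of lifted sections on the vertices added so far. A seed increases its dimension by at most $3r$. At any other vertex, each lifted section has at most one extension. Call the vertex *special* if some lifted section has none. The dimension drops at each special vertex, so there are at most $3r|A|$ of them.

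For $f\in\mathbb K^\Phi$, the formula $\widetilde F_v=\sum_{S\subseteq v}f_S\zeta_S$ defines a lifted section. Write $\widetilde F(e)$ for its $\Lambda_j$-value on an arc $e$ of direction $j$. Let $W$ consist of those $f$ for which $\widetilde F(e)=0$ on the $b_1$ arcs in the statement, and $\lambda_e(f)=0$ on the $b_2$ arcs. Its codimension is at most $3b_1+b_2$.

*Claim.* Let $f\in W$, and let $e=vw\in\mathcal E$ have direction $j$. If $\lambda_{e'}(f)=0$ for all earlier $e'\in\mathcal E$, then $\widetilde F(e)$ is a multiple of $\Lambda_j\zeta_{S(e)}$.

We use induction on $e$. By the inductive hypothesis and (5), $\widetilde F(e')=0$ for all earlier $e'\in\mathcal E$. We may assume that $w$ is not special. Let $Z$ be the part containing $v$. The assignment equal to $\widetilde F$ on $Z$ and to zero elsewhere is a lifted section on the vertices of $D$ before $w$, so it extends to $w$. As $Z$ is a subcube, $v$ is the only neighbor of $w$ in $Z$. The value at $w$ is therefore killed by all $\Lambda_i$ with $i\in S(e)$, so it is a multiple of $\zeta_{S(e)}$. Its image under $\Lambda_j$ is $\widetilde F(e)$, which proves the claim.

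For $f$ and $e$ as in the claim, (5) gives $\lambda_e(\Theta f)=a(S(e))\lambda_e(f)$. If $S(e)\in\Phi$, then $\lambda_e(f)=0$ whether or not $e$ is essential, so we may replace $S(e)$ by $\emptyset$ in this identity. Taking annihilators gives (3) with $U=W^\perp$, and Lemma 3.2 applies. ∎

### 3.3 Cells

For $I\subseteq[d]$, an *$I$-cell* is a subcube obtained by fixing the coordinates in $I$. An *$I$-arc* is an arc with direction in $I$. For ancestral $D$, let $\mathcal B_I(D)$ consist of the $I$-arcs $e$ of $D$ such that some section vanishes on all earlier $I$-arcs of $D$, but not on $e$. Directly from the definition,
$$\mathcal B_I(D)\subseteq\bigcup_{j\in I}\mathcal B_{\{j\}}(D),\qquad \{e\in\mathcal B_I(Q_d):e\text{ is an arc of }D\}\subseteq\mathcal B_I(D). \tag{6}$$

**Lemma 3.4.** *Let $Z$ be an $I$-cell.*

*(i) At most $r|A\cap Z|$ arcs of $\mathcal B_I(D)$ leave $Z$.*

*(ii) Let $e$ be an arc of $D$ leaving $Z$. If some section vanishes on all earlier arcs of $D$ entering or leaving $Z$, but not on $e$, then $e\in\mathcal B_I(D)$.*

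*(iii) If $b$ arcs of $\mathcal B_I(D)$ leave $Z$ and $e$ is the last of them, then at least $b$ arcs of $\mathcal B_I(Q_d)$ leave $Z$ no later than $e$.*

*Proof.* Let $e$ leave $Z$. Repeated interpolation inside $Z$ expresses $F(e)$ as a linear functional $\ell_e$ of $F|_{A\cap Z}$, plus a combination of values $F(e')$. Here each $e'$ enters $Z$ at the tail of $e$ or at one of its ancestors. This expression does not depend on $D$.

By induction, a section vanishes on an initial segment of the $I$-arcs of $D$ exactly when the corresponding functionals $\ell$ vanish. Different cells involve different seeds. Hence an arc $e$ of $D$ leaving $Z$ belongs to $\mathcal B_I(D)$ exactly when $\ell_e$ is outside the span of the $\ell_{e'}$ for earlier arcs $e'$ of $D$ leaving $Z$. All three statements follow. ∎

## 4 The lower bound for general $r$

Suppose that $A$ percolates within $d-k$ steps, where $\sqrt d\le k\le d/2$. By Theorem 1.1 we may assume $|A|=\Theta(d^n)$. For $u\in A$ and an integer $s\in[k/3,2k/3]$, put
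$$h_u(w)=\operatorname{dist}(u,w)-t(w),\qquad D_{u,s}=\{w:h_u(w)\ge s\}.$$
Passing to a parent cannot decrease $h_u$, so $D_{u,s}$ is ancestral.

A ball of radius $k/4$ is $2^{\Omega(k)}$ times larger than one of radius $k/20$. So some vertex within distance $k/4$ of the antipode of $u$ is farther than $k/20$ from $A$. Let $B_u$ be the ball of radius $n$ around it. On $B_u$ we have $h_u\ge3k/4-n$. Therefore
$$B_u\subseteq D_{u,s}\text{ for all }s,\qquad\operatorname{dist}(B_u,A)>k/25. \tag{7}$$

For (b), monotonicity allows us to take
$$L=\log d,\quad k=\lceil d^{2n/(2n+1)}L^6\rceil,\quad K=k/L^3,\quad M=\lceil(k/L^6)^n\rceil,\quad q=\lceil dL^5/k\rceil .$$
Then $M\le|A|$ and $M\sqrt k\ge d^nL^3$. We will use the fact that, for a uniformly random $i$-set $J\subseteq[d]$, two vertices at distance $\Delta$ share a $J$-cell with probability at most $e^{-i\Delta/d}$.

### 4.1 Clusters

We group the seeds by the usual ball-growing procedure [2]. Pick a remaining seed $c$. Take the least $i\geq0$ such that increasing the radius around $c$ from $iK$ to $(i+1)K$ multiplies the number of remaining seeds in the ball by at most $1+1/L$. Then $i=O(L^2)$. Remove the remaining seeds in the smaller ball as a *cluster* with center $c$, discard the others in the larger ball, and repeat.

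The clusters have radius $O(k/L)$ and are more than $K$ apart. At most $|A|/L$ seeds belong to no cluster.

For a cluster $C$ with center $c$, let $A_C$ consist of $M$ seeds of $A$ nearest to $c$. Let $\tau$ be their largest distance from $c$, and put
$$X_C=\{w:\operatorname{dist}(c,w)+t(w)<\tau\}.$$
This set is ancestral and contains fewer than $M$ seeds, so $\operatorname{rk}X_C\le rM$ by Lemma 3.1(i). The triangle inequality gives
$$u\in A_C,\quad w\in D_{u,s},\quad\operatorname{dist}(c,w)\le k/10\quad\Longrightarrow\quad w\in X_C. \tag{8}$$

For a $J$-cell $Z$ and $j\in J$, let $Z_j$ be the $(J\setminus\{j\})$-cell containing $Z$. Define
$$\beta_C(J)=\sum_{Z}\sum_{j\in J}\operatorname{rk}\bigl((X_C\cap Z_j)^j\bigr),$$
where $Z$ runs over the $J$-cells meeting $C$.

**Lemma 4.1.** *For a uniformly random $q$-set $J$, we have $\mathbb E\sum_C\beta_C(J)=O(|A|/L)$.*

*Proof.* For a random $i$-set $J$, let $\beta_i$ and $\eta_i$ be the expectations of $\sum_C\beta_C(J)$ and $\sum_C\sum_Z\operatorname{rk}(X_C\cap Z)$, with $Z$ as above.

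The set $X_C\cap Z$ is infected by $A\cap Z$ together with its parents outside $Z$. Those parents that lie in direction $j$ are contained in a translate of $(X_C\cap Z_j)^j$. If $i\ge q/2$, then with probability $1-d^{-\omega(1)}$ no cell meets two clusters. Lemma 3.1(i) therefore gives
$$\eta_i\le r(2|A|+\beta_i).$$

For each $j\in J$, a $(J\setminus\{j\})$-cell splits into two $J$-cells. If $j$ is a random element of $J$, then given $J\setminus\{j\}$ it is uniform among the other $d-i+1$ directions. So for $i\le q$, Lemma 3.1(ii) gives
$$\beta_i\le\frac{2i}{d-i+1}\cdot2r(rM)^{1/n}\,\eta_{i-1}=O(1/L)\,\eta_{i-1}.$$

Thus $\beta_i\le O(1/L)(|A|+\beta_{i-1})$ for $\lceil q/2\rceil<i\le q$. Since $\beta_{\lceil q/2\rceil}\le d^{O(1)}$ and $q\ge L^5$, iterating proves the lemma. ∎

### 4.2 Counting labels

*Proof of Theorem 2.1(b).* *Mark* all seeds, all vertices of the balls $B_u$, and the tails of all arcs in the sets $\mathcal B_{\{j\}}(D)$, where $j\in[d]$ and $D$ is $Q_d$ or some $D_{u,s}$. By Lemma 3.4(i), only $d^{O(1)}$ vertices are marked.

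Next choose uniformly random sets $J\subseteq I\subseteq[d]$ with $|J|=q$ and $|I|=\lceil dL/\sqrt k\rceil$. By a union bound, Lemma 4.1 and Markov's inequality, we can fix them so that:

* marked vertices in the same $J$-cell are within distance $K$, and those in the same $I$-cell are within distance $L\sqrt k$;
* $\sum_C\beta_C(J)=o(|A|)$;
* the number of $I$-arcs whose head is special for $D_{u,s}$ has average $O(|A|L/\sqrt k)$ over all pairs $(u,s)$.

Let $\mathcal B=\mathcal B_I(Q_d)$, so that $|\mathcal B|\le r|A|$. Assign an $n$-set $S$ to a cluster $C$ if every arc of $\mathcal B$ with label $S$ has its tail in a $J$-cell meeting $C$. If several clusters qualify, choose one. Let $\Sigma_C$ be the family assigned to $C$.

An unassigned set either labels at least two arcs of $\mathcal B$, or labels an arc of $\mathcal B$ whose tail lies in a $J$-cell meeting no cluster. By Lemma 3.4(i), there are at most $r|A|/L$ arcs of the latter kind. Hence
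$$\sum_C|\Sigma_C|\ge\binom dn-\frac{r|A|}2-o(|A|). \tag{9}$$
It remains to show that the left side is $o(|A|)$.

Fix $(u,s)$ and put $D=D_{u,s}$. Call a cluster $C$ *red* if $u\in A_C$, and call a $J$-cell red if it meets a red cluster. Let $\Phi=\bigcup_{C\text{ red}}\Sigma_C$. Partition $Q_d$ into the red $J$-cells and the $I$-cells outside them. Let $\mathcal E$ be as in Proposition 3.3. It contains all $J$-arcs of $D$.

We first check the spanning hypothesis. By (7), a $J$-cell $Z$ meeting $B_u$ contains no seed. If $F^f$ vanishes on $\mathcal E$, then by induction on time it vanishes on $D\cap Z$ for every such $Z$. So it vanishes on $B_u$, and $f=0$ by (2).

We now bound $b_2$, according to the part that an essential arc leaves.

*Arcs leaving a red cell.* Let $Z$ be a $J$-cell meeting a red cluster $C$. An essential arc leaving $Z$ belongs to $\mathcal B_J(D)$. By (6) its tail is marked, and so lies within distance $K$ of $C$. By (8), both its ends lie in $X_C$. For such arcs of direction $j$, the functionals $\lambda_e$ are independent, and they evaluate the polynomials $v\mapsto F^f_v(j)$ at points of $(X_C\cap Z_j)^j$. Altogether, at most $\sum_{C\text{ red}}\beta_C(J)$ essential arcs leave red cells.

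*Arcs leaving another part.* Such an essential arc belongs to $\mathcal B_I(D)$ by Lemma 3.4(ii). If its label is in $\Phi$, it does not belong to $\mathcal B$, because its tail is not in a red cell. So it suffices to bound $|\mathcal B_I(D)\setminus\mathcal B|$.

Suppose that $e'\in\mathcal B$ leaves the same $I$-cell as $e\in\mathcal B_I(D)$, and is no later than $e$. Both tails are marked, so the heads are within distance $L\sqrt k+2$. Thus the head of $e'$ has $h_u\ge s-L\sqrt k-2$. By Lemma 3.4(iii), at least $|\mathcal B_I(D)|$ arcs of $\mathcal B$ have heads satisfying this inequality. Those whose heads have $h_u\ge s$ lie in $\mathcal B_I(D)$ by (6). Therefore
$$|\mathcal B_I(D)\setminus\mathcal B|\le\bigl|\{vw\in\mathcal B:\ s-L\sqrt k-2\le h_u(w)<s\}\bigr|.$$
The right side has average $O(|A|L/\sqrt k)$ over $s$.

Proposition 3.3 now gives
$$\sum_{C\text{ red}}|\Sigma_C|\le18^n\Bigl(3b_1+|\mathcal B_I(D)\setminus\mathcal B|+\sum_{C\text{ red}}\beta_C(J)\Bigr).$$
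Average over $(u,s)$. Every cluster is red with probability exactly $M/|A|$, so
$$\sum_C|\Sigma_C|\le O\Bigl(\frac{|A|^2L}{M\sqrt k}\Bigr)+18^n\sum_C\beta_C(J)=o(|A|).$$
By (9), $|A|\ge\frac{2-o(1)}r\binom dn=(2-o(1))\frac{d^{r-1}}{r!}$. ∎

## 5 The lower bound for $r=2$

For $r=2$ we can track connected components directly, as in the merging arguments of Aizenman–Lebowitz [1] and Balogh–Bollobás [3].

*Proof of Theorem 2.1(c).* Assume $|A|\le d$. Keep the notation $h_u$, $D_{u,s}$, $B_u$, and now let $K=\lfloor k/100\rfloor$. Take a maximal family of disjoint $K$-subsets of $A$ of diameter at most $4K$. Let $R$ contain one point from each, so $|R|\le d/K$. The set
$$Y=\{w:h_u(w)>4K\text{ for all }u\in R\}$$
is ancestral and avoids all members of this family.

Add the vertices one at a time with their incoming arcs: first those of $Y$ in order of infection time, then the others in order of infection time. A *merge* is a vertex whose parents lie in different components when it is added. It *uses* the directions of its two incoming arcs. By induction, each coordinate that varies on a component is used by a merge in that component. So a component with $b$ seeds has diameter at most $2(b-1)$.

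Call a component *large* if it has at least $K$ seeds, and *small* otherwise. Call a vertex *late* if its component is large just after it is added. No vertex of $Y$ is late, since the first large component has diameter less than $4K$ and our family is maximal. The vertices of each $B_u$ are late by (7). In particular, $R\neq\emptyset$.

The inclusion-maximal small components arising in this process are called *pieces*. They partition the vertices that are not late. If a piece $C$ ever joins a large component, let $w_C$ be the merge at which it does so. Call a merge *exceptional* if it joins two large components, or turns two small ones into a large one. There are at most $2d/K$ exceptional merges.

There are fewer than $|A|$ merges in total. So at least $d-|A|-4d/K$ directions are used by at most one merge and by no exceptional merge. We assign each such direction to a point of $R$. If it is used in $C\cup\{w_C\}$ for a piece $C$ for which $w_C$ exists, choose $u\in R$ with $h_u(w_C)\le4K$. This is possible because $w_C\notin Y$. Otherwise choose arbitrarily. Some $u\in R$ receives a set $\Phi$ of directions with
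$$|\Phi|\ge(d-|A|-4d/K)\,K/d. \tag{10}$$

Identify directions with singletons. For $f\in\mathbb K^\Phi$, the polynomial $F_v^f$ depends only on the coordinates of $v$ in $\Phi$. Consequently,
$$h_u(w_C)>4K\ \Longrightarrow\ F^f\text{ is constant on }C\cup\{w_C\}\cup\{\text{parents of }w_C\}. \tag{11}$$

Call a piece $C$ *borderline* if $s-2|A\cap C|\le h_u(w_C)<s$. By averaging, choose $s$ so that there are $O(d/k)$ borderline pieces. Suppose that $F^f$ vanishes at all exceptional merges, and at $w_C$ for all borderline $C$. These are $O(d/k)$ linear conditions on $f$.

We show by induction that $F^f_w=0$ for every late $w\in D_{u,s}$. We may assume that $w$ is not exceptional. By induction, $F^f$ vanishes at its late parents. Suppose that a parent $v$ lies in a piece $C$. Then $w_C$ is added no later than $w$, and both lie outside $Y$. So $t(w_C)\le t(w)$ and
$$h_u(w_C)\ge s-2|A\cap C|>4K.$$
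If $w_C\ne w$, then $F^f_{w_C}=0$, either because $C$ is borderline or by induction. Hence $F^f_v=0$ by (11).

Thus, if $w$ is not of the form $w_C$, then $F^f$ vanishes at both parents, and so at $w$. If $w=w_C$, then $F^f$ vanishes at the parent outside $C$, and so at $w$ by (11). This completes the induction.

It follows that $F^f$ vanishes on $B_u$, and $f=0$ by (2). Hence $|\Phi|=O(d/k)$, and (10) gives $|A|\ge d-O(d^2/k^2)$. ∎
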